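\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Convergence Analysis of Generalized Simultaneous
Perturbation-based Gradient Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pachal, Bhatnagar and Prashanth introduced unbalanced and balanced
generalizations of simultaneous perturbation stochastic approximation (SPSA)
whose bias is $O(\delta^p)$ for a prescribed order $p$. We give a short,
self-contained analysis of both families. One line of calculus replaces the
five binomial identities behind the bias bounds. The non-asymptotic bound then
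follows by completing a square, under weaker assumptions than the original
ones. Strong convergence follows from martingale convergence, with no
differential equations. It requires that the critical values contain no
interval, or that the squared bias be summable against the step sizes. We show
by a counterexample that the strong convergence theorem as originally stated,
with neither condition, is false.
\end{abstract}

\section{Introduction}

Consider minimizing $F(\theta)=\E_\xi[f(\theta,\xi)]$ over $\theta\in\R^d$
when only noisy values $f(\theta,\xi)$ can be observed. Gradient search forms
an estimate $G_n$ of $\nabla F(\theta(n))$ from such values and, starting from
a given $\theta(1)$, iterates
\begin{equation}\label{eq:update}
\theta(n+1)=\theta(n)-a(n)G_n .
\end{equation}
The Kiefer--Wolfowitz scheme \cite{kw} takes finite differences of width
$\delta$ along each coordinate, at a cost of $2d$ measurements. SPSA
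\cite{spall} takes a single difference along a random direction. Both have
bias $O(\delta^2)$. Smoother objectives allow a smaller bias, as shown by
Fabian \cite{fabian} and, with random perturbations, in
\cite{pt,gerencser,dippon}. The monograph \cite{book} surveys the area.

Pachal, Bhatnagar and Prashanth \cite{pbp} obtain estimators of every order by
truncating a power series in the shift operator. They call the two resulting
families generalized SPSA (GSPSA) and balanced generalized SPSA (B-GSPSA), and
the construction has since been extended to Hessians \cite{newton}. Their main
results are a strong convergence theorem and a non-asymptotic bound, both
resting on a bias lemma. To prove that lemma, they expand each family into
explicit weights and check the cancellation of the Taylor terms by five
binomial identities, which are stated without proof. Strong convergence is
then referred to the Kushner--Clark lemma \cite{kc}.

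Our aim is a simpler proof. Each estimator truncates the inverse of a known
function, and composing the truncation with that function gives all the
cancellations at once, without computing any weight. The only further tools
are Taylor's theorem and the convergence of $L^2$-bounded martingales. We
obtain the bias lemma and the non-asymptotic bound for both families and every
order, and we restore a term dropped from the printed constant. The strong
convergence theorem cannot be proved as printed, because it is false. We prove
it under either of two additional conditions, one of which holds for all the
parameter schedules in the experiments of \cite{pbp}.

Sections~\ref{sec:est} and~\ref{sec:bias} describe the estimators and their
bias. Section~\ref{sec:main} states the main results, and
Section~\ref{sec:other} extends them to other perturbations. The complete
proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:counter}, on which
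those proofs do not depend, gives the counterexamples, and
Section~\ref{sec:concl} concludes.

The individual devices we use are known. Testing a difference formula on
exponentials is the classical order criterion for multistep methods
\cite[Sec.~III.2]{hnw}. The completed square is the one behind the descent
lemma of Ajalloeian and Stich \cite{as}. Absorbing a convergent noise series
into the state is standard \cite{ky}, and our excursion and level-crossing
arguments are short versions of ideas in \cite{bt,chen}. The condition on
critical values is familiar from the ordinary differential equation (ODE)
method \cite{benaim,td}, which reaches stationarity through chain recurrence.
Hurley \cite{hurley} showed that a gradient flow can have non-critical chain
recurrent points. Our contribution is to combine these devices into a short
proof, and to show that SPSA itself, under the assumptions of \cite{pbp}, can
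fail to approach the critical set.

\section{Generalized SPSA Gradient Estimators}\label{sec:est}

For integers $k_1,k_2\ge1$, the two families correspond to the choices
\[
\begin{array}{llll}
\text{GSPSA:}& p=k_1, & \psi(\tau)=\tau-1, & \chi(x)=\log(1+x),\\[2pt]
\text{B-GSPSA:}& p=2k_2, & \psi(\tau)=(\tau-\tau^{-1})/2, &
\chi(x)=\sinh^{-1}x .
\end{array}
\]
In both cases $\chi(\psi(e^t))=t$. Let $S$ be the Maclaurin series of $\chi$
truncated after degree $p$, and define weights $w_l$, $|l|\le p$, by
\begin{equation}\label{eq:weights}
S(\psi(\tau))=\sum_l w_l\tau^l .
\end{equation}
The estimator of \cite{pbp} reads $\tau$ as the shift by $\delta(n)\Delta(n)$,
where $\Delta(n)\in\{\pm1\}^d$ is random. It takes one measurement for each
nonzero weight and sets
\begin{equation}\label{eq:est}
G_n=\frac{\Delta(n)}{\delta(n)}\sum_l w_lY_l(n),\qquad
Y_l(n)=f\big(\theta(n)+l\delta(n)\Delta(n),\xi_l(n)\big).
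\end{equation}

\begin{remark}\label{rem:weights}
For comparison with \cite{pbp}, we record the explicit weights. For GSPSA,
$P=S\circ\psi$ satisfies $\tau P'(\tau)=1-(1-\tau)^p$. Hence
$w_l=(-1)^{l-1}\binom pl/l$ for $1\le l\le p$, and
$w_0=P(0)=-\sum_{j=1}^p1/j$. For B-GSPSA, the binomial theorem gives
\[
w_{2j+1}=-w_{-2j-1}=\frac{(-1)^j}{2}\sum_{i=j}^{k_2-1}
\frac{(2i)!}{2^{4i}(i!)^2(2i+1)}\binom{2i+1}{i-j},\qquad 0\le j<k_2 .
\]
The sign $(-1)^j$ is present in the derivation and the proof in \cite{pbp},
though it is missing from the displayed estimator there.
\end{remark}

\section{Bias in the Gradient Estimators}\label{sec:bias}

Let $\F_n$ be generated by the perturbations and noise variables of iterations
$1,\ldots,n-1$. The norm $\|\cdot\|$ is Euclidean. The bias lemma uses three
assumptions.

\smallskip
\noindent\textbf{(A1)} $F\in C^p(\R^d)$, and its derivative of order $p+1$
exists and satisfies
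$|\nabla^{p+1}F(\theta)[v,\ldots,v]|\le K\|v\|^{p+1}$ for all $\theta,v$.

\smallskip
\noindent\textbf{(A2)} $\Delta(n)$ is uniform on $\{\pm1\}^d$ and independent
of $\F_n$. Each $\xi_l(n)$ has the law of $\xi$ and is independent of
$(\F_n,\Delta(n))$.

\smallskip
\noindent\textbf{(A3)} $\E[Y_l(n)^2]\le M$ for all $l$ and $n$.

\smallskip
In \cite{pbp}, the second moments of the function values and of the
measurement noise are bounded separately, and the proof uses this in the form
$\E[Y_l(n)^2\mid\F_n]\le M$. That form implies (A3). Throughout, we write
\[
g_n=\nabla F(\theta(n)),\qquad h_n=\E[G_n\mid\F_n],\qquad
\beta_n=h_n-g_n,\qquad \eta_n=G_n-h_n ,
\]
and $\kappa=\frac{K}{(p+1)!}\sum_l|w_l|\,|l|^{p+1}$.

\begin{lemma}[Bias lemma]\label{lem:bias}
Assume (A1)--(A3). For either family, with $c_1=\kappa d^{(p+1)/2}$ and
$c_2=dM(\sum_l|w_l|)^2$,
\[
\|\beta_n\|_\infty\le c_1\delta(n)^p\quad\text{a.s.},\qquad
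\E\|G_n\|^2\le c_2/\delta(n)^2 .
\]
\end{lemma}

The proof is in Section~\ref{pf:bias}. Centering does not increase a second
moment, so $\E\|G_n-\E G_n\|^2$ and $\E\|\eta_n\|^2$ are also at most
$c_2/\delta(n)^2$. The lemma therefore contains \cite[Lemmas 1 and 2]{pbp}.

\section{Main Results}\label{sec:main}

Let $C=\{\theta:\nabla F(\theta)=0\}$. The asymptotic result uses the
stability and step-size assumptions of \cite{pbp}.

\smallskip
\noindent\textbf{(A4)} $\sup_n\|\theta(n)\|<\infty$ a.s.

\smallskip
\noindent\textbf{(A5)} The positive sequences $a(n)$ and $\delta(n)$ tend to
zero, $\sum_na(n)=\infty$, and $\sum_n(a(n)/\delta(n))^2<\infty$.

\begin{theorem}[Strong convergence]\label{thm:as}
Under (A1)--(A5), for either family,
$\liminf_n\|\nabla F(\theta(n))\|=0$ a.s. If in addition
\[
\text{(a) $F(C)$ has empty interior}\qquad\text{or}\qquad
\text{(b) }\textstyle\sum_na(n)\delta(n)^{2p}<\infty,
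\]
then a.s.\ $F(\theta(n))$ converges and
$\operatorname{dist}(\theta(n),C)\to0$.
\end{theorem}

The proof is in Section~\ref{pf:as}.

\begin{remark}
The limit set in \cite[Theorem 3]{pbp} is the largest internally chain
recurrent subset of $C$. This is $C$ itself, since every point of $C$ is an
equilibrium of the gradient flow. That theorem assumes neither (a) nor (b),
and Proposition~\ref{prop:counter} refutes it. Condition (a) holds if $F$ is
convex, if $C$ is countable, or, by the Morse--Sard theorem, if $F\in C^d$.
Condition (b) holds whenever $a(n)=O(1/n)$ and $\delta(n)$ decays as a power
of $n$.
\end{remark}

The non-asymptotic result needs neither (A4) nor (A5). It uses the following
assumption from \cite{pbp}.

\smallskip
\noindent\textbf{(A6)} $\|\nabla F(\theta)\|_1\le B$ for all $\theta$.

\begin{theorem}[Non-asymptotic bound]\label{thm:rate}
Assume (A1)--(A3) and (A6). Let $\nabla F$ be $L$-Lipschitz, let $\theta^*$
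minimize $F$, and put $D=F(\theta(1))-F(\theta^*)$. For $m\ge1$, run
\eqref{eq:update} with either family and the constant parameters
\[
a=\min\{1/L,\;m^{-(p+2)/(2p+2)}\},\qquad \delta=m^{-1/(2p+2)} .
\]
If $R$ is uniform on $\{1,\ldots,m\}$ and independent of the run, then
\begin{equation}\label{eq:rate}
\E\|\nabla F(\theta(R))\|^2\le\frac{2LD}{m}
+\frac{2D+2Bc_1+Ldc_1^2/m+Lc_2}{m^{p/(2p+2)}} .
\end{equation}
Here $c_1,c_2$ may be those of Lemma~\ref{lem:bias}, or any other constants
with $\|\beta_n\|_\infty\le c_1\delta^p$ and
$\E\|\eta_n\|^2\le c_2/\delta^2$.
\end{theorem}

The proof is in Section~\ref{pf:rate}.

\begin{remark}
In \cite[Theorem 4]{pbp} the second numerator is
$\mathcal K_1=4Bc_1+Ldc_1^2/m+Lc_2$, with $c_1,c_2$ the unspecified constants
of the bias lemma. Since $c_2+2D/L$ is also a valid constant in that lemma,
\eqref{eq:rate} gives the printed inequality with this choice. For arbitrary
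valid constants the term $2D$ cannot be omitted (Section~\ref{ce:const}). It
is present in the last display of the proof in \cite{pbp}.
\end{remark}

\begin{remark}\label{rem:better}
The same proof gives a faster rate, without (A6). For
$\delta=m^{-1/(4p+2)}$ and $a=\min\{1/L,\delta^{2p+2}\}$,
\[
\E\|\nabla F(\theta(R))\|^2\le\frac{2LD}{m}
+\frac{2D+dc_1^2+Lc_2}{m^{p/(2p+1)}} .
\]
Thus $O(\epsilon^{-2-1/p})$ iterations bring the left side below $\epsilon$,
compared with $O(\epsilon^{-2-2/p})$ in \cite{pbp}. This exponent is already
known for kernel-based estimators \cite{acpt}.
\end{remark}

\section{Generalization to Other Perturbation Distributions}\label{sec:other}

The smoothed functional and random directions variants measure at
$\theta(n)+l\delta(n)U$ and replace the prefactor $\Delta(n)$ in
\eqref{eq:est} by $V$. The pair $(U,V)$ is drawn afresh at each iteration and
satisfies $\E[VU^T]=I$. Suppose that $\E[\|V\|\|U\|^{p+1}]<\infty$ and
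$\E[\|V\|^2Y_l(n)^2]\le M'$. The proof of Lemma~\ref{lem:bias} then applies
with $v=U$, and gives $c_1=\kappa\,\E[\|V\|\|U\|^{p+1}]$ and
$c_2=M'(\sum_l|w_l|)^2$. Both theorems carry over, because their proofs use
the estimator only through that lemma.

\section{Convergence Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:bias}}\label{pf:bias}

Put $\tau=e^t$ in \eqref{eq:weights}. Since $S(x)=\chi(x)+O(x^{p+1})$ and
$\psi(e^t)=O(t)$ as $x,t\to0$,
\begin{equation}\label{eq:key}
\sum_lw_le^{lt}=\chi(\psi(e^t))+O(t^{p+1})=t+O(t^{p+1}).
\end{equation}
Comparing coefficients of $t^q$ for $0\le q\le p$ shows that $\sum_lw_ll^q$ is
$1$ if $q=1$ and $0$ otherwise. That is, $\sum_lw_lQ(l)=Q'(0)$ for every
polynomial $Q$ of degree at most $p$. Take $Q$ to be the Taylor polynomial of
order $p$ of $t\mapsto F(\theta+t\delta v)$ at $0$. By (A1), its error at
$t=l$ is at most $K(|l|\delta\|v\|)^{p+1}/(p+1)!$. Hence
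\begin{equation}\label{eq:dir}
\Big|\frac1\delta\sum_lw_lF(\theta+l\delta v)-v^T\nabla F(\theta)\Big|
\le\kappa\|v\|^{p+1}\delta^p .
\end{equation}
By (A2), averaging over the noise replaces $f$ by $F$ in \eqref{eq:est}. The
bias bound now follows from \eqref{eq:dir} with $v=\Delta(n)$, because
$\E[\Delta(n)\Delta(n)^T\mid\F_n]=I$ and $|\Delta_i(n)|=1$. Finally,
Minkowski's inequality and (A3) give
$(\E\|G_n\|^2)^{1/2}\le\sqrt{dM}\sum_l|w_l|/\delta(n)$. \qed

\subsection{Proof of Theorem~\ref{thm:as}}\label{pf:as}

\emph{Removing the noise.}
By Lemma~\ref{lem:bias} and (A5), $\beta_n\to0$ and
$\E\sum_na(n)^2\|G_n\|^2<\infty$. So the martingales $\sum_na(n)\eta_n$ and
$\sum_na(n)\ip{g_n}{\eta_n}\mathbf 1\{\|g_n\|\le b\}$, $b=1,2,\ldots$, are
bounded in $L^2$. Since $g_n$ is a.s.\ bounded by (A4), the three series
\[
\sum_na(n)\eta_n,\qquad\sum_na(n)\ip{g_n}{\eta_n},\qquad
\sum_na(n)^2\|G_n\|^2
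\]
converge a.s. Fix a bounded sample path on which they do. By (A1), $\nabla F$
is Lipschitz on a ball containing the path. Therefore
$F(\theta(n+1))=F(\theta(n))-a(n)\ip{g_n}{h_n}+\zeta_n$, where
$\zeta_n=-a(n)\ip{g_n}{\eta_n}+O(a(n)^2\|G_n\|^2)$ has a convergent sum. Set
\[
x_n=\theta(n)-\sum_{i\ge n}a(i)\eta_i,\qquad
u_n=F(\theta(n))+\sum_{i\ge n}\zeta_i .
\]
Then $x_n=\theta(n)+o(1)$, $u_n=F(\theta(n))+o(1)$ is bounded, and
\begin{equation}\label{eq:clean}
x_{n+1}=x_n-a(n)h_n,\qquad u_{n+1}=u_n-a(n)\ip{g_n}{h_n}.
\end{equation}

\emph{Convergence of $u_n$ suffices.}
Fix $\varepsilon>0$, and consider only indices beyond which
$\|\beta_n\|\le\varepsilon/3$. If $\|g_n\|\ge\varepsilon$, then
$\|h_n\|\ge2\varepsilon/3$ and
\[
\ip{g_n}{h_n}=\|h_n\|^2-\ip{\beta_n}{h_n}
\ge\tfrac\varepsilon3\|h_n\|\ge\tfrac29\varepsilon^2 .
\]
As $u_n$ is bounded and $\sum_na(n)=\infty$, for each $n$ there is a first
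$n'\ge n$ with $\|g_{n'}\|<\varepsilon$. This proves $\liminf_n\|g_n\|=0$.
Summing \eqref{eq:clean} from $n$ to $n'-1$ also gives
\[
\|x_{n'}-x_n\|\le\tfrac3\varepsilon\,(u_n-u_{n'}).
\]
If $u_n$ converges, then $\theta(n')-\theta(n)\to0$, and so
$\limsup_n\|g_n\|\le\varepsilon$. Since $\varepsilon$ is arbitrary, every
limit point of the bounded sequence $\theta(n)$ then lies in $C$.

\emph{Convergence of $u_n$.}
We have
$\ip{g_n}{h_n}\ge\|g_n\|(\|g_n\|-\|\beta_n\|)\ge-\|\beta_n\|^2/4$. Thus $u_n$
can increase only when $\|g_n\|<\|\beta_n\|$, and then by at most
$a(n)\|\beta_n\|^2/4$. Under (b) the increases are summable, so the bounded
sequence $u_n$ converges. Under (a), suppose that
$\liminf u_n<y<\limsup u_n$. Then $u_n<y\le u_{n+1}$ for infinitely many $n$.
Along these indices $g_n\to0$ and $F(\theta(n))\to y$, so passing to a limit
point gives $y\in F(C)$. Hence $F(C)$ contains the interval
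$(\liminf u_n,\limsup u_n)$, which by (a) must be empty. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{pf:rate}

The iterates are square integrable by Lemma~\ref{lem:bias}, so all
expectations below are finite. Since $\nabla F$ is $L$-Lipschitz and
$\E[\eta_n\mid\F_n]=0$,
\begin{align*}
\tfrac2a\,\E[F(\theta(n+1))-F(\theta(n))]
&\le\E\big[-2\ip{g_n}{h_n}+La\|h_n\|^2\big]+Lac_2/\delta^2\\
&=\E\big[-\|g_n\|^2+e_n\big]+Lac_2/\delta^2,
\end{align*}
where $e_n=\|\beta_n\|^2-(1-La)\|h_n\|^2$. Averaging over $n=1,\ldots,m$ gives
\begin{equation}\label{eq:master}
\E\|\nabla F(\theta(R))\|^2\le\frac{2D}{am}+\frac{Lac_2}{\delta^2}+\E[e_R].
\end{equation}
By (A6), $\|h_n\|^2\ge\|\beta_n\|^2+2\ip{g_n}{\beta_n}
\ge\|\beta_n\|^2-2Bc_1\delta^p$. As $La\le1$, it follows that
$e_n\le Ladc_1^2\delta^{2p}+2Bc_1\delta^p$. Finally,
$a=\min\{1/L,\delta^{p+2}\}$ and $\delta^{2p+2}=1/m$ give
\[
\frac1{am}\le\frac Lm+\delta^p,\qquad\frac a{\delta^2}\le\delta^p,\qquad
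a\delta^{2p}\le\frac{\delta^p}m .
\]
Substituting these in \eqref{eq:master} yields \eqref{eq:rate}. \qed

\smallskip
For Remark~\ref{rem:better}, use instead
$e_n\le\|\beta_n\|^2\le dc_1^2\delta^{2p}$ in \eqref{eq:master}. The
parameters given there satisfy $1/(am)\le L/m+\delta^{2p}$ and
$a/\delta^2\le\delta^{2p}$.

\section{Counterexamples}\label{sec:counter}

This section justifies the two differences between our theorems and those
printed in \cite{pbp}. Both examples have noiseless measurements, $f=F$.

\subsection{The term $2D$ in Theorem~\ref{thm:rate}}\label{ce:const}

Take $d=1$, $F(\theta)=\epsilon\sin\theta$ and $\theta(1)=0$. Then
$L=B=D=\epsilon$, and Lemma~\ref{lem:bias} gives $c_1=O(\epsilon)$ and
$c_2=O(\epsilon^2)$, with implied constants depending only on $p$. Fix $m$ and
let $\epsilon\to0$. The iterates tend to $0$ uniformly, so
$\epsilon^{-2}\E\|\nabla F(\theta(R))\|^2\to1$. But $\epsilon^{-2}$ times the
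bound $2LD/m+\mathcal K_1m^{-p/(2p+2)}$ tends to $2/m+O(m^{-p/(2p+2)})$, which
is less than $1$ for large $m$.

\subsection{The additional condition in Theorem~\ref{thm:as}}

\begin{proposition}\label{prop:counter}
For each estimator in Section~\ref{sec:est}, there exist a dimension $d$, a
compactly supported $F\in C^{p+1}(\R^d)$, a starting point, and deterministic
sequences $a(n),\delta(n)$ such that (A1)--(A6) hold, yet
$\operatorname{dist}(\theta(n),C)\not\to0$ with probability at least $1/2$.
\end{proposition}

We use $\delta(n)$ to steer the bias. The bias drags some coordinates back and
forth along an arc of critical points of a function $W$ that is not constant
on the arc. This repeatedly tips another coordinate from one well of a double
well into the other.

\begin{proof}
\emph{The objective.}
Put $s=p+5$ and $\alpha=1/(s+1)$. Following Haj{\l}asz \cite{hajlasz}, we
combine two classical theorems. By Assouad's embedding theorem \cite{assouad},
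there are $N$, $A$ and $\gamma:[-1,1]\to\R^N$ with
\[
A^{-1}|t-t'|^\alpha\le\|\gamma(t)-\gamma(t')\|\le A|t-t'|^\alpha .
\]
By Whitney's extension theorem \cite{whitney}, a function $W$ on a compact
subset of $\R^N$ with $|W(x)-W(x')|=O(\|x-x'\|^{s+1})$ extends to a $C^s$
function whose derivatives of orders $1,\ldots,s$ vanish on that subset. Apply
this to $W(\gamma(t))=t$. Taylor's theorem gives, uniformly in $t$,
\begin{equation}\label{eq:flat}
W(x)=t+O(\|x-\gamma(t)\|^s)\qquad\text{for }\|x-\gamma(t)\|\le1 .
\end{equation}
Let $v_1,v_2,\ldots$ cycle through the $N+1$ vertices of a simplex containing
the arc, and let $\rho=1/(4p)$. Choose a smooth $\phi$ with $\phi(y)=1$ for
$3/4\le|y|\le5/4$ and $\phi(y)=0$ unless $1/2<|y|<3/2$. For
$\theta=(x,y,z)\in\R^N\times\R\times\R$, set
\[
F(\theta)=\frac{z^4}4-\frac{z^2}2-zW(x)+\frac{y^2}2
+\frac12\sum_{q\ge1}\rho^{q(p+2)}\phi(y/\rho^q)\|x-v_q\|^2,
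\]
cut off smoothly outside a ball containing all points used below. The $q$th
summand has $C^{p+1}$ norm $O(\rho^q)$ on bounded sets, so $F\in C^{p+1}$.
Thus (A1), (A3) and (A6) hold, and we draw $\Delta(n)$ as in (A2). Since $F$
is Lipschitz and $\sum_lw_l=0$, the estimates $G_n$ are uniformly bounded.
They also vanish far from the support of $F$. Hence (A4) holds for all bounded
sequences $a(n),\delta(n)$.

\emph{The mean of the estimator.}
For large $j$, put $t_j=\sin(\log j)$, $\gamma_j=\gamma(t_j)$,
$r_j=j^{-\alpha/2}$ and
\[
\mathcal B_j=\{\|x-\gamma_j\|\le r_j,\ |y|\le r_j,\ |z|\le3\}.
\]
Then $\|\gamma_{j+1}-\gamma_j\|\le Aj^{-\alpha}=o(r_j)$ and
$r_{j+1}/r_j\to1$. Let $I_j$ consist of the $N+1$ largest integers $q$ with
$\rho^q\ge4r_j$, so that $\rho^q\asymp r_j$ for $q\in I_j$.

Take $\theta\in\mathcal B_j$ and $\delta=\rho^q$ with $q\in I_j$, so that
$|y|\le\delta/4$. At the point $\theta+l\delta\Delta$, the series in $F$
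reduces to its $q$th term, with $\phi=1$, if $|l|=1$. It vanishes there if
$2\le|l|\le p$. The measurement with $l=0$ does not affect the mean of the
estimator, because $\E\Delta=0$. As the signs in $\Delta$ are independent, the
$x$, $y$ and $z$ components of that mean are
\[
(w_1-w_{-1})\rho^{q(p+2)}(x-v_q)+O(r_j^{s-1}),\qquad y,\qquad
z^3-z-t_j+o(1).
\]
The first error term comes from \eqref{eq:flat}, and the last from
\eqref{eq:dir} and \eqref{eq:flat}. Both are uniform on $\mathcal B_j$ as
$j\to\infty$. Also $w_1-w_{-1}>0$ by Remark~\ref{rem:weights}.

Write $\gamma_j=\sum_{q\in I_j}\mu_qv_q$ as a convex combination. For now, let
$\delta=\rho^q$ be random, with $q\in I_j$ drawn independently of everything
else with probability proportional to $\mu_q\rho^{-q(p+2)}$. Since $s-1=p+4$,
the mean $H_j(\theta)$ of the estimator then satisfies, on $\mathcal B_j$,
\[
H_j(\theta)=\big(\lambda_j(x-\gamma_j)+o(\lambda_jr_j),\ \ y,\ \
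z^3-z-t_j+o(1)\big),\qquad 0<\lambda_j\asymp r_j^{p+2}.
\]

\emph{The parameter sequences.}
Let $j\ge j_0$, with $j_0\ge2$ large, and consider $\dot\theta=-H_j(\theta)$
in $\mathcal B_j$. The quantities $\|x-\gamma_j\|$, $|y|$ and $|z|$ decrease
at rates bounded away from zero whenever they are at least $r_j/2$, $r_j/2$
and $2$, respectively. So solutions starting in $\mathcal B_j$ stay there, and
at some common time $T_j\ge1$ they lie in the compact set
$\{\|x-\gamma_j\|\le r_j/2,\ |y|\le r_j/2,\ |z|\le2\}$. This set is contained
in the interior of $\mathcal B_{j+1}$.

Start in $\mathcal B_{j_0}$ and run stages $j=j_0,j_0+1,\ldots$, where stage
$j$ has $n_j$ steps of size $T_j/n_j$, each with a fresh $\delta$ as above.
The field $H_j$ is bounded and Lipschitz on $\R^d$, and $G_n$ is bounded. For
fixed $j$, Doob's inequality bounds the largest partial sum of the martingale
errors in the stage by $O(n_j^{-1/2})$ in $L^2$. Gronwall's inequality gives
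the same bound for the largest distance between the iterates and the ODE
solution, uniformly in the starting point. We may therefore choose $n_j$ so
large that, from any point of $\mathcal B_j$, with probability at least
$1-2^{-j}$ the stage stays within $r_j$ of $\mathcal B_j$ and ends in
$\mathcal B_{j+1}$. We also require $T_j^2/(n_jr_j^2)\le2^{-j}$, which gives
(A5) for every realization of the sequence $\delta(n)$. All stages succeed
with probability at least $1/2$. By Fubini's theorem, the same is true for
some fixed realization of the sequence $\delta(n)$, which we now choose.

\emph{Failure of convergence.}
Write $t(n)=t_j$ during stage $j$. Suppose that all stages succeed and that
$\operatorname{dist}(\theta(n),C)\to0$. Then $\partial_zF(\theta(n))\to0$, so
\eqref{eq:flat} gives
\[
z(n)^3-z(n)=t(n)+o(1).
\]
There are arbitrarily late intervals of indices on which $t(n)$ is
nondecreasing and goes from $-1+o(1)$ to $1-o(1)$. On such an interval, $z(n)$
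must go from below $-1$ to above $1$, in steps of size $o(1)$. It therefore
equals $-1/2+o(1)$ at one index and $1/2+o(1)$ at a later one. Between these
indices $t(n)$ falls from $3/8+o(1)$ to $-3/8+o(1)$, a contradiction.
\end{proof}

\section{Conclusions}\label{sec:concl}

The reduced bias of both generalized SPSA families follows from the single
identity \eqref{eq:key}. The non-asymptotic bound then takes one completed
square, and strong convergence follows from the two recursions
\eqref{eq:clean}. The counterexample uses a large dimension and does not
require $\delta(n)$ to be monotone, as the assumptions of \cite{pbp} permit.
We have not determined whether conditions (a) and (b) can be dropped when
$\delta(n)$ is decreasing.

\begin{thebibliography}{99}
\bibitem{kw} J.~Kiefer and J.~Wolfowitz, ``Stochastic estimation of the
maximum of a regression function,'' \emph{Ann. Math. Statist.}, vol.~23,
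pp.~462--466, 1952.
\bibitem{spall} J.~C. Spall, ``Multivariate stochastic approximation using a
simultaneous perturbation gradient approximation,'' \emph{IEEE Trans. Autom.
Control}, vol.~37, pp.~332--341, 1992.
\bibitem{fabian} V.~Fabian, ``Stochastic approximation of minima with improved
asymptotic speed,'' \emph{Ann. Math. Statist.}, vol.~38, pp.~191--200, 1967.
\bibitem{pt} B.~T. Polyak and A.~B. Tsybakov, ``Optimal order of accuracy of
search algorithms in stochastic optimization,'' \emph{Probl. Inf. Transm.},
vol.~26, no.~2, 1990.
\bibitem{gerencser} L.~Gerencs\'er, ``Convergence rate of moments in
stochastic approximation with simultaneous perturbation gradient approximation
and resetting,'' \emph{IEEE Trans. Autom. Control}, vol.~44, pp.~894--905,
1999.
\bibitem{dippon} J.~Dippon, ``Accelerated randomized stochastic
optimization,'' \emph{Ann. Statist.}, vol.~31, pp.~1260--1281, 2003.
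\bibitem{book} Prashanth L.~A. and S.~Bhatnagar, ``Gradient-based algorithms
for zeroth-order optimization,'' \emph{Found. Trends Optim.}, vol.~8,
pp.~1--332, 2025.
\bibitem{pbp} S.~Pachal, S.~Bhatnagar, and Prashanth L.~A., ``Generalized
simultaneous perturbation-based gradient search with reduced estimator bias,''
arXiv:2212.10477.
\bibitem{newton} S.~Pachal, Prashanth L.~A., S.~Bhatnagar, and A.~Achar,
``Generalized random direction Newton algorithms for stochastic
optimization,'' arXiv:2602.19893.
\bibitem{kc} H.~J. Kushner and D.~S. Clark, \emph{Stochastic Approximation
Methods for Constrained and Unconstrained Systems}. Springer, 1978.
\bibitem{hnw} E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner, \emph{Solving
Ordinary Differential Equations I}, 2nd ed. Springer, 1993.
\bibitem{as} A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with
biased gradients,'' arXiv:2008.00051.
\bibitem{ky} H.~J. Kushner and G.~G. Yin, \emph{Stochastic Approximation and
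Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.
\bibitem{bt} D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in
gradient methods with errors,'' \emph{SIAM J. Optim.}, vol.~10, pp.~627--642,
2000.
\bibitem{chen} H.-F. Chen, \emph{Stochastic Approximation and Its
Applications}. Kluwer, 2002.
\bibitem{benaim} M.~Bena\"im, ``Dynamics of stochastic approximation
algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}. Springer, 1999,
pp.~1--68.
\bibitem{td} V.~B. Tadi\'c and A.~Doucet, ``Asymptotic bias of stochastic
gradient search,'' arXiv:1709.00291.
\bibitem{hurley} M.~Hurley, ``Chain recurrence, semiflows, and gradients,''
\emph{J. Dynam. Differential Equations}, vol.~7, pp.~437--456, 1995.
\bibitem{acpt} A.~Akhavan, E.~Chzhen, M.~Pontil, and A.~B. Tsybakov,
``Gradient-free optimization of highly smooth functions: improved analysis and
a new algorithm,'' \emph{J. Mach. Learn. Res.}, vol.~25, 2024.
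\bibitem{hajlasz} P.~Haj{\l}asz, ``Whitney's example by way of Assouad's
embedding,'' \emph{Proc. Amer. Math. Soc.}, vol.~131, pp.~3463--3467, 2003.
\bibitem{assouad} P.~Assouad, ``Plongements lipschitziens dans $\R^n$,''
\emph{Bull. Soc. Math. France}, vol.~111, pp.~429--448, 1983.
\bibitem{whitney} H.~Whitney, ``Analytic extensions of differentiable
functions defined in closed sets,'' \emph{Trans. Amer. Math. Soc.}, vol.~36,
pp.~63--89, 1934.
\end{thebibliography}
\end{document}
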